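\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}

\newcommand{\alg}[1]{\ensuremath{\mathcal{#1}}}
\newcommand{\FLew}{\ensuremath{\mathrm{FL_{ew}}}}
\newcommand{\FLw}{\ensuremath{\mathrm{FL_{w}}}}
\newcommand{\SAT}{\ensuremath{\mathrm{SAT}}}
\newcommand{\SATPOS}{\ensuremath{\mathrm{SATPOS}}}
\newcommand{\Max}{\ensuremath{\mathrm{Max}}}
\newcommand{\Rad}{\ensuremath{\mathrm{Rad}}}
\newcommand{\Luk}{\text{\rm\L}}
\newcommand{\stL}{\ensuremath{[0,1]_{\Luk}}}
\newcommand{\stBool}{\ensuremath{\{0,1\}_{\mathrm{B}}}}
\newcommand{\ld}{\backslash}

\begin{document}

\title{Finite tests for term satisfiability in $\FLew$-algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
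\maketitle

\begin{abstract}
Hanikov\'a and Savick\'y proved that an $\FLew$-algebra satisfies only classically satisfiable terms iff it maps onto the two-element Boolean algebra, and that for chains this is decided by one term, $(\neg x\to x)\wedge\neg(x^3)$.
We show that the same term decides the matter in every $\FLew$-algebra, and that a two-sided variant does so when commutativity is dropped.
We then determine all finite algebras that can replace the two-element one in such a theorem.
A set $T$ of terms is a \emph{test} for $\alg{B}$ if the $\FLew$-algebras that satisfy no term of $T$ are exactly those whose satisfiable terms are all satisfiable in $\alg{B}$.
A nontrivial finite $\FLew$-algebra has a finite test iff its quotient by the radical maps back into it, and it has a one-term test iff one of its simple quotients embeds into it.
These tests can be computed.
In the remaining finite cases, every test needs terms with arbitrarily many variables.
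Further, a nontrivial MV-chain has a finite test iff it satisfies the same terms as a finite MV-chain.
As a by-product, a single rule is a basis for the passive rules of every consistent logic extending $\FLew$.
\end{abstract}

\section{Introduction}

This work asks how many terms one has to inspect in order to compare satisfiability in two algebras.
The algebras are $\FLew$-algebras, the algebraic semantics of the full Lambek calculus with exchange and weakening (\cite{GJKO}); Boolean algebras, Heyting algebras and MV-algebras are among them.
A term is \emph{satisfiable} in $\alg{A}$ if it takes the value $1$ somewhere in $\alg{A}$, and $\SAT(\alg{A})$ is the set of such terms.
The least of these sets belongs to the two-element Boolean algebra $\stBool$, and it is called \emph{classical}.

Our starting point is the paper \cite{HS} of Hanikov\'a and Savick\'y.
They show that $\SAT(\alg{A})$ is classical iff there is a homomorphism from $\alg{A}$ onto $\stBool$.
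For linearly ordered $\alg{A}$ they prove more: if $\alg{A}$ satisfies any classically unsatisfiable term, then it satisfies
\begin{equation}\label{eq:tau}
\tau(x)=(\neg x\to x)\wedge\neg(x^3).
\end{equation}
The proof for chains splits the algebra into the elements with zero and with nonzero square, and it depends on linearity.
Their general theorem is obtained with an ultraproduct, and it does not single out any finite set of terms.

Is linearity needed, and is the two-element algebra special?
Let us call a set $T$ of terms a \emph{test} for $\alg{B}$ if, for every $\FLew$-algebra $\alg{A}$,
\begin{equation}\label{eq:test}
\SAT(\alg{A})\subseteq\SAT(\alg{B})\quad\mbox{iff}\quad T\cap\SAT(\alg{A})=\emptyset .
\end{equation}
We prove that $\{\tau\}$ is a test for $\stBool$, with no assumption on $\alg{A}$.
In fact every finite simple algebra has a one-term test.
Our main result says that a nontrivial finite algebra $\alg{B}$ has a finite test iff there is a homomorphism $\alg{B}/\Rad(\alg{B})\to\alg{B}$, where $\Rad(\alg{B})$ is the intersection of the maximal filters.
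The condition can fail already for a six-element chain.

The difficulty lies in uniformity.
A filter is improper when some product of its generators is $0$, and in general nothing bounds the length of that product.
A compactness argument thus yields terms whose exponents depend on $\alg{A}$.
We remove the dependence by two operations on nilpotent elements, one taking a meet and the other a join, which are repeated until the exponents reach a bound fixed in advance.

Apart from \cite{HS}, the closest results we know of concern \emph{passive} rules, those whose premises have no unifier.
Je\v r\'abek \cite[Theorem 3.6]{Jer-a} showed that the rules $\neg((x\vee\neg x)^n)\,/\,0$, for all $n$, form a basis of passive rules in extensions of H\'ajek's logic BL; over {\L}ukasiewicz logic the instance $n=3$ is enough (\cite{Jer-b}).
Gispert \cite{Gispert} reduces the family to one instance in each proper axiomatic extension of {\L}ukasiewicz logic.
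Aglian\`o and Ugolini \cite{AU} prove that a substructural logic with weakening derives all its passive rules iff every classical contradiction is explosive in it, and they describe such logics explicitly in the case of varieties generated by $\FLew$-chains.
By our results, one fixed contradiction suffices.
Algebras with a two-element quotient have been studied in varieties generated by chains under the name \emph{bipartite} (\cite{NEG}).
For finite $\alg{B}$, a finite test is an algebraic analogue of a finite homomorphism duality in the sense of Ne\v set\v ril and Tardif \cite{NT}.
Other work on satisfiability, from \cite{Mundici} to the recent \cite{HJ,HMV}, deals mostly with computational complexity in particular algebras.

\medskip
{\bf Paper structure overview.}
Section \ref{sec:prelim} recalls filters and one construction of algebras, and Section \ref{sec:tests} gives the elementary properties of tests.
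Section \ref{sec:nil} proves the uniform bound on exponents (Theorem \ref{th:key}).
Section \ref{sec:classical} applies it to classical satisfiability (Theorem \ref{th:classical}) and to passive rules.
Section \ref{sec:finite} contains the main result, the classification of finite algebras with a finite or a one-term test (Theorem \ref{th:main}).
Section \ref{sec:MV} classifies the MV-chains with a finite test (Theorem \ref{th:MV}).
Section \ref{sec:FLw} extends the one-term criterion for classical satisfiability to noncommutative algebras (Theorem \ref{th:FLw}).
Section \ref{sec:remarks} comments on the inclusion order of the sets $\SAT(\alg{A})$ and on positive satisfiability.

\section{Preliminaries}
\label{sec:prelim}

This section fixes notation and lists standard facts, for which we refer to \cite{GJKO}.

\begin{definition}
An $\FLew$-algebra is an algebra $\alg{A}=\langle A,\cdot,\to,\wedge,\vee,0,1\rangle$ in which $\langle A,\wedge,\vee\rangle$ is a lattice with bottom $0$ and top $1$, $\langle A,\cdot,1\rangle$ is a commutative monoid, and $a\cdot b\le c$ is equivalent to $a\le b\to c$.
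\end{definition}

Outside Section \ref{sec:FLw}, `algebra' means $\FLew$-algebra.
We often omit the dot, and we write $\neg a$ for $a\to0$ and $a\equiv b$ for $(a\to b)(b\to a)$.
Powers refer to the monoid, with $a^0=1$.
A term that is constantly $1$ in $\alg{A}$ is a \emph{tautology} of $\alg{A}$, and the logic $\FLew$ consists of the tautologies common to all algebras.
Extensions of $\FLew$ are understood to be axiomatic.

In every algebra, $a\le b$ iff $a\to b=1$; moreover $ab\le a\wedge b$ and $a\cdot\neg a=0$, negation reverses the order, and multiplication distributes over finite joins.
An element $a$ is \emph{nilpotent} if $a^k=0$ for some $k\ge1$.
Since
\[
(a\vee b)^k=\bigvee_{i=0}^{k}a^ib^{k-i},
\]
the join of two nilpotent elements is nilpotent.

A \emph{filter} is a nonempty upper set closed under multiplication.
It is proper if it omits $0$, and \emph{maximal} if it is maximal among proper filters.
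Simple algebras are nontrivial by convention.

\begin{fact}\label{fact:filters}
Let $\alg{A}$ be an algebra.
\begin{itemize}
\item[(1)] Filters correspond to congruences, with $a/F=b/F$ iff $(a\equiv b)\in F$. In particular, $a/F=1$ iff $a\in F$, and $a/F=0$ iff $\neg a\in F$.
\item[(2)] A subset of $A$ is contained in a maximal filter iff no finite product of its members is $0$. In particular, an element is nilpotent iff it belongs to no maximal filter.
\item[(3)] A filter $M$ is maximal iff $\alg{A}/M$ is simple. A nontrivial algebra is simple iff all its elements other than $1$ are nilpotent.
\end{itemize}
\end{fact}

The standard MV-algebra $\stL$ is the real unit interval with its usual order, $ab=\max(0,a+b-1)$ and $a\to b=\min(1,1-a+b)$.
MV-algebras are the members of the variety it generates, and $\Luk_{p+1}$ is its subalgebra $\{0,1/p,\dots,1\}$.

Our counterexamples use the following case of the known construction of conuclear images.

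\begin{lemma}\label{lm:conucleus}
Let $\alg{P}$ be an algebra and let $E\subseteq P$ contain $0,1$ and be closed under $\cdot$ and $\vee$.
Assume that for each $p\in P$ there is a greatest element $\sigma(p)$ of $E$ below $p$; this is automatic if $E$ is finite.
Then $E$ carries an algebra $\alg{E}$ with the inherited order, product and join, with meet $\sigma(a\wedge b)$ and with residuum $\sigma(a\to b)$. Moreover:
\begin{itemize}
\item[(1)] a subalgebra of $\alg{P}$ contained in $E$ is a subalgebra of $\alg{E}$;
\item[(2)] a surjective homomorphism $g\colon\alg{P}\to\alg{Q}$ with $g\circ\sigma=g$ restricts to a surjective homomorphism $\alg{E}\to\alg{Q}$.
\end{itemize}
\end{lemma}

\begin{proof}
For $c\in E$ we have $c\le\sigma(p)$ iff $c\le p$.
This gives the formulas for the meet and the residuum, and (1) and (2) follow from these formulas.
\end{proof}

\section{On tests for satisfiability}
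\label{sec:tests}

We now name the kinds of tests to be considered and relate them to homomorphisms.

\begin{definition}
A set $T$ of terms is a \emph{test} for an algebra $\alg{B}$ if {\rm(\ref{eq:test})} holds for all algebras $\alg{A}$.
A test is \emph{bounded} if, for some $k$, each of its terms has at most $k$ distinct variables.
If $\{\theta\}$ is a test, $\theta$ is a \emph{test term}.
\end{definition}

The tests for $\alg{B}$ depend only on $\SAT(\alg{B})$.
The complement of $\SAT(\alg{B})$ is always a test, and taking $\alg{A}=\alg{B}$ shows that it contains every other test.
Unsatisfiability of a term is expressed by a universal sentence.
So, by compactness, $\alg{B}$ has a finite test iff the class of all $\alg{A}$ with $\SAT(\alg{A})\subseteq\SAT(\alg{B})$ is finitely axiomatizable in first-order logic.
As $\SAT(\prod_i\alg{B}_i)=\bigcap_i\SAT(\alg{B}_i)$, a union of tests for the factors is a test for the product.

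The next lemma is standard; the case $\alg{B}=\stBool$ is the characterization from \cite{HS}.

\begin{lemma}\label{lm:hom}
If there is a homomorphism $\alg{A}\to\alg{B}$, then $\SAT(\alg{A})\subseteq\SAT(\alg{B})$.
For finite $\alg{B}$ the converse holds.
\end{lemma}

\begin{proof}
The first claim is clear.
For the second, take a variable $x_a$ for each $a\in A$, and consider the terms $x_0\equiv0$, $x_1\equiv1$ and $x_{a\star b}\equiv(x_a\star x_b)$ for all $a,b\in A$ and all four binary operations $\star$.
The meet of finitely many of them is satisfiable in $\alg{A}$, hence in $\alg{B}$.
Each of them is satisfied on a closed subset of the compact space $B^A$, so some point of $B^A$ satisfies them all.
That point is a homomorphism.
\end{proof}

\section{Nilpotence and simple quotients}
\label{sec:nil}

This section shows that a single equation detects whether a given element can be sent to $1$ in a simple quotient with a prescribed bound on nilpotence.

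\begin{definition}
Let $n\ge1$. An algebra is \emph{$n$-simple} if it is nontrivial and $a^n=0$ for every $a\neq1$.
The set of filters $M$ of $\alg{A}$ such that $\alg{A}/M$ is $n$-simple is denoted $\Max_n(\alg{A})$. We put
\[
\tau_n(x,y)=\bigl((x\wedge\neg(y^n))\to y\bigr)\wedge\neg(y^{3n}).
\]
\end{definition}

The $n$-simple algebras are the simple members of the discriminator variety defined by $x\vee\neg(x^n)\approx1$; see \cite{Kowalski}.
The only $1$-simple algebra is $\stBool$.
A finite simple algebra $\alg{B}$ is $|B|$-simple, because the powers of a nilpotent element decrease strictly until they reach $0$.

For the next three lemmas, fix an algebra $\alg{A}$, an element $d\in A$ and an integer $n\ge1$.
For $b\in A$ write
\[
b^*=d\wedge\neg(b^n).
\]
The map $b\mapsto b^*$ reverses the order, and $b^nb^*=0$.
Call $b$ a \emph{witness} if both $b$ and $b^*$ are nilpotent.

\begin{lemma}\label{lm:exists}
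If no member of $\Max_n(\alg{A})$ contains $d$, then there is a witness.
\end{lemma}

\begin{proof}
Suppose there is none.
The set $Y=\{b^*\mid b\mbox{ nilpotent}\}$ is downward directed, since nilpotent elements are closed under joins.
Hence a finite product of members of $Y$ lies above a power of one member, and it is not $0$.
Let $M$ be a maximal filter containing $Y$. Then $d=0^*\in M$.

Take $a\notin M$.
As $\alg{A}/M$ is simple, $\neg(a^k)\in M$ for some $k$.
The element $b=a\wedge\neg(a^k)$ satisfies $b/M=a/M$ and $b^{k+1}\le a^k\cdot\neg(a^k)=0$.
Therefore $b^*\in M$, so $\neg(b^n)\in M$ and $(a/M)^n=0$.
We conclude that $M\in\Max_n(\alg{A})$, contrary to the assumption.
\end{proof}

We first bound the exponent of the witness, by making the witness smaller.

\begin{lemma}\label{lm:meet}
If there is a witness, then there is a witness $b$ with $b^{2n+1}=0$.
\end{lemma}

\begin{proof}
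Let $b$ be a witness with $b^{k+2}=0$, where $k\ge2n$.
It suffices to find a witness $c$ with $c^{k+1}=0$.
Put $c=b\wedge\neg(b^k)$.
Then $c^{k+1}\le b^k\cdot\neg(b^k)=0$.
Moreover $b^2\le c$, because $b^2b^k=0$.

Suppose that $c^*$ lies in a maximal filter $M$, and compute in $\alg{A}/M$.
There $c^n=0$, so $b^k\le b^{2n}\le c^n=0$, and hence $c=b$.
It follows that $b^*\in M$, which is impossible since $b^*$ is nilpotent.
Thus $c^*$ is nilpotent.
\end{proof}

Next we bound the exponent of $b^*$, by making the witness larger.

\begin{lemma}\label{lm:join}
If there is a witness $b$ with $b^{3n}=0$, then there is $c\in A$ with $c^{3n}=0$ and $c^*\le c$.
\end{lemma}

\begin{proof}
Choose $b\in A$ and $s\ge1$, with $s$ as small as possible, such that
\[
b^{3n}=0\quad\mbox{and}\quad(b^*)^{(2n+1)s}=0 .
\]
Put $c=b\vee(b^*)^s$. Then
\[
c^{3n}=\bigvee_{i=0}^{3n}b^i\,(b^*)^{(3n-i)s}.
\]
The joinand with $i=3n$ is $0$.
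Those with $n\le i<3n$ lie below $b^nb^*=0$.
Those with $i<n$ vanish because $3n-i\ge2n+1$.
Hence $c^{3n}=0$.

From $b\le c$ we get $c^*\le b^*$, and so
\[
(c^*)^{ns+1}\le(b^*)^{ns}\,c^*\le c^nc^*=0 .
\]
Now $(2n+1)(s-1)-(ns+1)=(n+1)(s-2)$.
If $s\ge2$, the pair $c$, $s-1$ therefore contradicts the choice of $s$.
So $s=1$, and $c^*\le b^*\le c$.
\end{proof}

\begin{theorem}\label{th:key}
Let $\alg{A}$ be an algebra, $d\in A$ and $n\ge1$. The following are equivalent:
\begin{itemize}
\item[(1)] no member of $\Max_n(\alg{A})$ contains $d$;
\item[(2)] $\tau_n(d,c)=1$ for some $c\in A$.
\end{itemize}
\end{theorem}

\begin{proof}
The equation $\tau_n(d,c)=1$ says that $c^*\le c$ and $c^{3n}=0$.
So (1) implies (2) by Lemmas \ref{lm:exists}--\ref{lm:join}, as $2n+1\le3n$.
Conversely, let $c$ be as in (2) and suppose $d\in M\in\Max_n(\alg{A})$.
Being nilpotent, $c$ is not in $M$, so $\neg(c^n)\in M$.
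Then $c^*\in M$, which contradicts $c^*\le c$.
\end{proof}

\section{Classical satisfiability}
\label{sec:classical}

The case $n=1$, $d=1$ of Theorem \ref{th:key} removes linearity from the one-term criterion of \cite{HS}.

\begin{theorem}\label{th:classical}
For any $\FLew$-algebra $\alg{A}$, the following are equivalent:
\begin{itemize}
\item[(1)] $\SAT(\alg{A})$ is classical;
\item[(2)] the term $\tau(x)=(\neg x\to x)\wedge\neg(x^3)$ is not satisfiable in $\alg{A}$;
\item[(3)] there is no $a\in A$ such that $a$ and $\neg a$ are both nilpotent;
\item[(4)] there is a homomorphism $\alg{A}\to\stBool$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (4).
Then (1) holds by Lemma \ref{lm:hom}, since $\stBool$ also maps into $\alg{A}$.
The homomorphism sends nilpotent elements to $0$, which gives (3).
Next, (1) implies (2) because $\tau$ is classically unsatisfiable, and (3) implies (2) because $\tau(a)=1$ means that $\neg a\le a$ and $a^3=0$.
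Finally, $\tau(x)$ is equivalent to $\tau_1(1,x)$.
By Theorem \ref{th:key}, (2) thus implies that $\Max_1(\alg{A})$ is nonempty, which is (4).
\end{proof}

The exponent $3$ cannot be lowered to $2$.
In $\Luk_4$ we have $\tau(2/3)=1$, while $\neg a\le a$ implies $a^2>0$.

Let $\mathrm{L}$ be a consistent logic extending $\FLew$.
A rule with finitely many premises is \emph{passive} in $\mathrm{L}$ if no substitution sends all its premises into $\mathrm{L}$.
The logic is \emph{passively structurally complete} if all its passive rules are derivable.

\begin{corollary}\label{cor:passive}
Let $\mathrm{L}$ be a consistent logic extending $\FLew$.
The rule $\tau/0$ is passive in $\mathrm{L}$, and every passive rule is derivable once $\tau/0$ is added to $\mathrm{L}$.
Hence $\mathrm{L}$ is passively structurally complete iff $\neg(\tau^k)\in\mathrm{L}$ for some $k$.
\end{corollary}

\begin{proof}
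All members of $\mathrm{L}$ are classical tautologies, so no instance of $\tau$ belongs to $\mathrm{L}$.
The meet of the premises of a passive rule is classically unsatisfiable, for otherwise a substitution of constants would send them into $\mathrm{L}$.
An algebra in which $\tau(x)\approx1$ implies $0\approx1$ is trivial or, by Theorem \ref{th:classical}, has classical satisfiability.
In both cases it validates all passive rules, and derivability follows by algebraizability.
For the last claim, apply Fact \ref{fact:filters}(2) to $\tau$ in the free algebra of $\mathrm{L}$: the rule $\tau/0$ is derivable iff $\tau$ is nilpotent there.
\end{proof}

\section{Satisfiability in finite algebras}
\label{sec:finite}

This section classifies the finite algebras that have a finite test.
We construct test terms for $n$-simple algebras first, and then give a method for excluding bounded tests.

In $n$-simple algebras, quantifier-free formulas can be replaced with terms, as is usual in discriminator varieties (\cite{McKenzie}).
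Given a quantifier-free formula $\Phi(\bar x)$, replace each identity $\varphi\approx\psi$ in it with $(\varphi\equiv\psi)^n$, and read the Boolean connectives as $\neg,\wedge,\vee$.
In every $n$-simple algebra the resulting term $\Phi^{[n]}(\bar x)$ has value $1$ where $\Phi$ holds and value $0$ elsewhere.
The same device lets us combine counterexamples from different quotients.

\begin{lemma}\label{lm:patch}
Let $\varepsilon(\bar x)$ be a term that is not a tautology of $\alg{A}/M$ for any $M\in\Max_n(\alg{A})$.
Then there is a tuple $\bar a$ in $A$ such that no member of $\Max_n(\alg{A})$ contains $\varepsilon(\bar a)$.
\end{lemma}

\begin{proof}
Let $X=\{a\vee\neg(a^n)\mid a\in A\}$.
In a simple algebra, a join of two elements other than $1$ is nilpotent, so it is not $1$.
Hence a maximal filter contains $X$ iff it belongs to $\Max_n(\alg{A})$.
By assumption, then, no maximal filter contains $X$ together with all values of $\varepsilon$, and some finite product of these elements is $0$.
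This gives tuples $\bar a_1,\dots,\bar a_p$, with $p\ge1$, such that each $M\in\Max_n(\alg{A})$ omits some $\varepsilon(\bar a_i)$.

It remains to merge two tuples $\bar a,\bar b$ into one.
Put $e=\varepsilon(\bar a)^n$ and $c_j=(\neg e\cdot a_j)\vee(e\cdot b_j)$, and let $M\in\Max_n(\alg{A})$.
If $\varepsilon(\bar a)\notin M$, then $e/M=0$ and $\bar c/M=\bar a/M$.
Otherwise $e/M=1$ and $\bar c/M=\bar b/M$.
So $M$ omits $\varepsilon(\bar c)$ whenever it omits $\varepsilon(\bar a)$ or $\varepsilon(\bar b)$.
\end{proof}

\begin{theorem}\label{th:simple}
For an $n$-simple algebra $\alg{B}$, finite or infinite, the following are equivalent:
\begin{itemize}
\item[(1)] $\alg{B}$ has a test term;
\item[(2)] $\alg{B}$ has a finite test;
\item[(3)] the universal theory of $\alg{B}$ is finitely axiomatizable.
\end{itemize}
If $\Phi$ is quantifier-free and $\forall\bar x\,\Phi(\bar x)$ axiomatizes this theory over the axioms of $\FLew$-algebras, then $\tau_n(\Phi^{[n]}(\bar x),y)$, with $y$ a new variable, is a test term for $\alg{B}$.
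\end{theorem}

\begin{proof}
Assume (3), take $\Phi$ as in the statement, and put $\varepsilon=\Phi^{[n]}$ and $\theta=\tau_n(\varepsilon(\bar x),y)$.
The term $\varepsilon$ is a tautology of $\alg{B}$ and $\{1\}\in\Max_n(\alg{B})$, so $\theta\notin\SAT(\alg{B})$ by Theorem \ref{th:key}.
Now let $\alg{A}$ satisfy a term $\varphi\notin\SAT(\alg{B})$.
For every $M\in\Max_n(\alg{A})$, the quotient $\alg{A}/M$ satisfies $\varphi$ too.
It is therefore not a model of the universal theory of $\alg{B}$, and $\varepsilon$ is not its tautology.
Lemma \ref{lm:patch} provides a tuple $\bar a$, and Theorem \ref{th:key} with $d=\varepsilon(\bar a)$ shows that $\theta\in\SAT(\alg{A})$.
This proves (1) and the last assertion.

Clearly (1) implies (2).
Let $T$ be a finite test for $\alg{B}$.
Finitely many universal sentences, all true in $\alg{B}$, express that a structure $\alg{S}$ is an $n$-simple algebra satisfying no term of $T$.
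Such an $\alg{S}$ has $\SAT(\alg{S})\subseteq\SAT(\alg{B})$.
If $\Psi$ is quantifier-free and $\forall\bar x\,\Psi$ holds in $\alg{B}$, then $\neg\Psi^{[n]}$ is not satisfiable in $\alg{B}$.
Hence it is not satisfiable in $\alg{S}$, and $\forall\bar x\,\Psi$ holds in $\alg{S}$.
This proves (3).
\end{proof}

\begin{corollary}\label{cor:simple}
Every finite simple algebra has a test term, which can be computed from its tables.
\end{corollary}

\begin{proof}
Such an algebra $\alg{B}$ is $|B|$-simple.
Up to isomorphism, only finitely many algebras with at most $|B|$ elements fail to embed into $\alg{B}$, and they can be listed.
The universal theory of $\alg{B}$ is axiomatized by saying that there are at most $|B|$ elements and that no listed algebra occurs as a subalgebra.
\end{proof}

For the negative results, we place a copy of an algebra $\alg{E}$ on each edge of a large complete hypergraph.
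A few elements colour the vertices with few colours, so some edge is monochromatic, and on that edge the elements lie in a prescribed subalgebra of $\alg{E}$.
Such use of the pigeonhole principle is common in proofs of non-finite axiomatizability.

\begin{lemma}\label{lm:glue}
Let $\alg{B},\alg{C},\alg{E}$ be algebras, with $\alg{C}$ finite, and let $\pi\colon\alg{E}\to\alg{C}^m$ be a surjective homomorphism, where $m\ge2$ is an integer.
Let $\alg{D}$ be the subalgebra of $\alg{E}$ formed by the elements that $\pi$ sends to constant tuples.
Assume that
\begin{itemize}
\item[(a)] $\SAT(\alg{D})\subseteq\SAT(\alg{B})$;
\item[(b)] $\varepsilon(\bar u)\le\varphi(\bar d)$ holds in $\alg{E}$ for some tautology $\varepsilon$ of $\alg{B}$, some $\varphi\notin\SAT(\alg{B})$, and some tuples $\bar u$ in $E$ and $\bar d$ in $D$.
\end{itemize}
Then for every $k$ there is a subalgebra $\alg{A}_k$ of a finite power of $\alg{E}$ such that $\SAT(\alg{A}_k)\not\subseteq\SAT(\alg{B})$, while every term of $\SAT(\alg{A}_k)$ with at most $k$ variables is in $\SAT(\alg{B})$.
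In particular, $\alg{B}$ has no bounded test.
\end{lemma}

\begin{proof}
Put $N=m|C|^k$, and let $I$ be the set of all tuples $e=(e_1,\dots,e_m)$ of distinct elements of $\{1,\dots,N\}$.
Say that $c\in C^N$ \emph{labels} $a\in E^I$ if
\[
\pi(a_e)=(c_{e_1},\dots,c_{e_m})\quad\mbox{for all }e\in I .
\]
Since $\pi$ is a homomorphism, the elements that have a label form a subalgebra $\alg{A}_k$ of $\alg{E}^I$.

Suppose a term is satisfied by $k$ elements of $\alg{A}_k$, with labels $c^1,\dots,c^k$.
Colour each $i\in\{1,\dots,N\}$ with $(c^1_i,\dots,c^k_i)\in C^k$.
By the choice of $N$, there is $e\in I$ whose entries all have the same colour.
The projection to the coordinate $e$ sends the $k$ elements into $\alg{D}$.
So the term is satisfiable in $\alg{D}$, and by (a) in $\alg{B}$.

For $d\in D$, the constant tuple $d^I$ has a constant label, so it lies in $\alg{A}_k$.
Moreover, for each $u\in E$ and $e\in I$ there is $u^e\in A_k$ whose coordinate at $e$ is $u$.
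To obtain it, choose $c\in C^N$ with $(c_{e_1},\dots,c_{e_m})=\pi(u)$, and fill in the other coordinates using surjectivity of $\pi$.
By (b), the inequality
\[
\bigwedge_{e\in I}\varepsilon(\bar u^e)\le\varphi(\bar d^I)
\]
holds at every coordinate.
Hence $\alg{A}_k$ satisfies the term $\bigl(\bigwedge_{e\in I}\varepsilon(\bar y_e)\bigr)\to\varphi(\bar x)$, where the tuples of variables are pairwise disjoint.
In $\alg{B}$ this term is equivalent to $\varphi$, so it is not satisfiable there.
\end{proof}

The \emph{radical} $\Rad(\alg{B})$ of a nontrivial algebra $\alg{B}$ is the intersection of its maximal filters.
We need the following familiar properties.

\begin{lemma}\label{lm:rad}
Let $\alg{B}$ be a nontrivial finite algebra with distinct maximal filters $M_1,\dots,M_q$ and no others, and let $r$ be the least element of $\Rad(\alg{B})$.
\begin{itemize}
\item[(1)] $\alg{B}/\Rad(\alg{B})\cong\prod_{i}\alg{B}/M_i$.
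\item[(2)] $r^2=r$, and $a,b\in B$ are congruent modulo $\Rad(\alg{B})$ iff $ra=rb$.
\item[(3)] $(r\vee\neg r)^t=r$ for some $t\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) The natural map is an embedding.
For $i\ne j$, no proper filter contains $M_i\cup M_j$, so there is $a_{ij}\in M_i$ with $\neg a_{ij}\in M_j$.
The element $a_i=\prod_{j\ne i}a_{ij}$ is $1$ modulo $M_i$ and $0$ modulo the other maximal filters.
Thus $\bigvee_ia_ib_i$ is sent to $(b_1/M_1,\dots,b_q/M_q)$, for any $b_1,\dots,b_q$.

(2) We have $r^2\in\Rad(\alg{B})$, so $r^2=r$.
Consequently $r\le(a\equiv b)$ holds iff $ra\le b$ and $rb\le a$, that is, iff $ra=rb$.

(3) Every maximal filter contains $r$ and so omits $\neg r$.
Take $t$ with $(\neg r)^t=0$ and expand $(r\vee\neg r)^t$.
\end{proof}

\begin{theorem}\label{th:main}
For a nontrivial finite $\FLew$-algebra $\alg{B}$, the following are equivalent:
\begin{itemize}
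\item[(1)] $\alg{B}$ has a finite test;
\item[(2)] $\alg{B}$ has a bounded test;
\item[(3)] $\SAT(\alg{B})=\SAT(\alg{B}/\Rad(\alg{B}))$;
\item[(4)] there is a homomorphism $\alg{B}/\Rad(\alg{B})\to\alg{B}$.
\end{itemize}
When they hold, one can compute a test with one term for each maximal filter of $\alg{B}$.
Moreover, $\alg{B}$ has a test term iff some simple quotient of $\alg{B}$ embeds into $\alg{B}$.
\end{theorem}

\begin{proof}
Write $\alg{C}=\alg{B}/\Rad(\alg{B})$, and take $M_i$, $r$ and $t$ from Lemma \ref{lm:rad}.
By Lemma \ref{lm:hom}, $\SAT(\alg{B})\subseteq\SAT(\alg{C})$, and (3) is equivalent to (4).
If (3) holds, then
\begin{equation}\label{eq:cap}
\SAT(\alg{B})=\bigcap_i\SAT(\alg{B}/M_i),
\end{equation}
so the test terms that Corollary \ref{cor:simple} gives for the algebras $\alg{B}/M_i$ form a test for $\alg{B}$.
Thus (3) implies (1), and clearly (1) implies (2).

Assume that (3) fails. We refute (2) using Lemma \ref{lm:glue}.
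Choose $\varphi\in\SAT(\alg{C})\setminus\SAT(\alg{B})$ and a tuple $\bar d$ in $B$ with $r\le\varphi(\bar d)$.
Let $m=|B|+1$, identify the elements of $B$ with constant tuples in $B^m$, and put
\[
E=\{b\vee rp\mid b\in B,\ p\in B^m\}.
\]
This set contains $B$ and is closed under joins and, by distributivity, under products.
Lemma \ref{lm:conucleus} makes it an algebra $\alg{E}$ with $\alg{B}$ as a subalgebra.
Let $g\colon\alg{B}^m\to\alg{C}^m$ be the quotient map.
For $p\in B^m$ we have $rp\le\sigma(p)\le p$ and $g(rp)=g(p)$, so $g\circ\sigma=g$.
Hence $g$ restricts to a surjective homomorphism $\pi\colon\alg{E}\to\alg{C}^m$.

Suppose that $a=b\vee rp$ and $\pi(a)$ is constant.
Then $ra$ is constant by Lemma \ref{lm:rad}(2).
Since $ra=rb\vee rp$, we have $a=b\vee ra$, so $a$ is constant.
Therefore the algebra $\alg{D}$ of Lemma \ref{lm:glue} is $\alg{B}$, and (a) holds.

As $m>|B|$, the term
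\[
\varepsilon(y_1,\dots,y_m)=\Bigl(\bigvee_{i<j}(y_i\equiv y_j)\Bigr)^t
\]
is a tautology of $\alg{B}$.
Let $u_i\in E$ be the tuple with $r$ at the coordinate $i$ and $0$ elsewhere.
For $i<j$, write the value of $u_i\equiv u_j$ in $\alg{E}$ as $a=b\vee rp$.
We have $au_i\le u_j$, and the coordinate $i$ of this inequality gives $br=0$.
So $b\le\neg r$ and $a\le r\vee\neg r$.
It follows that in $\alg{E}$
\[
\varepsilon(\bar u)\le(r\vee\neg r)^t=r\le\varphi(\bar d).
\]
This is (b), and so (2) fails.

It remains to prove the last assertion.
If some $\alg{B}/M_i$ embeds into $\alg{B}$, the two algebras satisfy the same terms, and Corollary \ref{cor:simple} applies.
Conversely, let $\theta$ be a test term for $\alg{B}$.
Then (\ref{eq:cap}) holds and $\theta\notin\SAT(\alg{B})$, so $\theta\notin\SAT(\alg{B}/M_i)$ for some $i$.
Hence $\SAT(\alg{B}/M_i)\subseteq\SAT(\alg{B})$, and Lemma \ref{lm:hom} gives a homomorphism $\alg{B}/M_i\to\alg{B}$.
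It is injective because its domain is simple and $\alg{B}$ is nontrivial.
\end{proof}

In particular, it is decidable whether a finite algebra has a finite test, and whether it has a test term.
The algebras $\alg{A}_k$ used in the proof are finite, so the conditions (1)--(4) remain equivalent if (\ref{eq:test}) is required only for finite $\alg{A}$.

\begin{example}{\rm
The algebra $\Luk_3\times\Luk_4$ has a test with two terms.
It has no test term, since neither factor maps into the other.
}\end{example}

\begin{example}{\rm
The commutative monoid with zero generated by $r$ and $b$, subject to $r^2=r$ and $rb^2=b^3=0$, has six elements.
Order them by
\[
1>r>b>rb>b^2>0 .
\]
Multiplication by $r$ sends them to $r,r,rb,rb,0,0$, and multiplication by $b$ to $b,rb,b^2,0,0,0$.
So multiplication is monotone, and we obtain an $\FLew$-chain $\alg{B}$.
Its negation reverses the displayed list and has no fixed point.
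Its radical is $\{1,r\}$, and in the quotient $b=rb=\neg b$.
Thus $x\equiv\neg x$ is satisfiable in $\alg{B}/\Rad(\alg{B})$ but not in $\alg{B}$, and $\alg{B}$ has no bounded test.
}\end{example}

\section{Satisfiability in MV-chains}
\label{sec:MV}

By \cite{HS}, MV-chains yield continuum many sets $\SAT(\alg{B})$.
We determine which of them admit a finite test.
Three known facts are used (see \cite{CDM,Mundici}): every nontrivial MV-chain has a homomorphism into $\stL$; a subalgebra of $\stL$ is either some $\Luk_{p+1}$ or dense; and a term satisfiable in $\stL$ is satisfied by a tuple of rationals.

The first lemma also shows that Corollary \ref{cor:simple} fails for infinite simple algebras.

\begin{lemma}\label{lm:standard}
The algebra $\stL$ has no finite test.
\end{lemma}

\begin{proof}
For $p\ge4$, let $\alg{E}_p$ be the algebra that Lemma \ref{lm:conucleus} yields on $\Luk_{p+1}\setminus\{(p-1)/p\}$.
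It is $p$-simple, and in it $\neg(1/p)=(p-2)/p$ and $\neg\neg(1/p)=2/p$.
So $1/p$ satisfies $\neg((\neg\neg x\to x)^p)$, a term that is constantly $0$ in $\stL$.
Hence $\SAT(\alg{E}_p)\not\subseteq\SAT(\stL)$.

The residuum of $\alg{E}_p$ differs from that of $\stL$ by at most $1/p$, and the other operations agree.
The operations of $\stL$ are $1$-Lipschitz in each argument.
By induction, the values of a term $\theta$ at the same tuple in the two algebras differ by at most $\ell/p$, where $\ell$ is the number of occurrences of $\to$ in $\theta$.
If $\theta\notin\SAT(\stL)$, the continuous function it defines has maximum less than $1$, so $\theta\notin\SAT(\alg{E}_p)$ for all large $p$.
Thus any finite set of such terms is disjoint from some $\SAT(\alg{E}_p)$, and it is not a test.
\end{proof}

\begin{theorem}\label{th:MV}
For a nontrivial MV-chain $\alg{B}$, the following are equivalent:
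\begin{itemize}
\item[(1)] $\alg{B}$ has a test term;
\item[(2)] $\alg{B}$ has a finite test;
\item[(3)] $\SAT(\alg{B})=\SAT(\Luk_{p+1})$ for some $p\ge1$.
\end{itemize}
\end{theorem}

\begin{proof}
By Corollary \ref{cor:simple}, (3) implies (1), and (1) implies (2).
Assume (2), and let $h$ be a homomorphism from $\alg{B}$ onto a subalgebra $\alg{S}$ of $\stL$.
If $\alg{S}$ is dense, replace $\alg{B}$ with its ultrapower by a nonprincipal ultrafilter $U$ on $\mathbb{N}$, and replace $h$ with $(b_i)/U\mapsto\lim_Uh(b_i)$.
This does not change $\SAT(\alg{B})$; the new map is a homomorphism by continuity, and it is onto $\stL$ by density.
So we may assume that $\alg{S}$ is finite or equal to $\stL$.
By Lemma \ref{lm:standard}, it suffices to prove $\SAT(\alg{B})=\SAT(\alg{S})$.

Suppose otherwise, and take $\varphi\in\SAT(\alg{S})\setminus\SAT(\alg{B})$.
It is satisfiable in a finite subalgebra $\alg{C}$ of $\alg{S}$.
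Let $\alg{B}'=h^{-1}(\alg{C})$, and choose $\bar b$ in $B'$ such that $f=\varphi(\bar b)$ has $h(f)=1$.
Put
\[
E=\{(a,c)\in B'\times C\mid a\le f\mbox{ or }c=1\}.
\]
Lemma \ref{lm:conucleus} applies, with $\sigma(a,1)=(a,1)$ and $\sigma(a,c)=(a\wedge f,c)$ for $c<1$.
Since $h(f)=1$, the map $(a,c)\mapsto(h(a),c)$ restricts to a surjective homomorphism $\pi\colon\alg{E}\to\alg{C}^2$.
Every pair $(a,h(a))$ with $a\in B'$ is in $E$, because $\alg{B}$ is a chain and $a>f$ implies $h(a)=1$.
These pairs form the algebra $\alg{D}$ of Lemma \ref{lm:glue}.
It is isomorphic to $\alg{B}'$, so condition (a) holds, and $\varphi$ takes the value $(f,1)$ in it.

Let $u=(f,0)$ and $v=(0,1)$.
In $\alg{E}$ we have $u\to v=(\neg f,1)$ and $v\to u=\sigma(1,0)=(f,0)$.
From $h(\neg f)=0$ we get $\neg f<f$, so $(u\to v)\vee(v\to u)=(f,1)$.
As $(x\to y)\vee(y\to x)$ is a tautology of $\alg{B}$, condition (b) holds as well.
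Lemma \ref{lm:glue} now contradicts (2).
\end{proof}

\section{Satisfiability without exchange}
\label{sec:FLw}

Dropping commutativity is one of the directions proposed in \cite{HS}.
We show that classical satisfiability is still decided by one term in one variable.

An \emph{$\FLw$-algebra} is a lattice with bottom $0$ and top $1$, equipped with a monoid operation with unit $1$ and with two residua: $ab\le c$ iff $b\le a\ld c$ iff $a\le c/b$.
Again $ab\le a\wedge b$, and multiplication distributes over finite joins on both sides.
Deleting factors can only increase a product, so nilpotent elements are again closed under joins.
Satisfiability is defined as before, with both residua of $\stBool$ given by implication.
Put
\[
x^\perp=(x\ld0)\wedge(0/x).
\]
Thus $a^\perp$ is the greatest element $w$ with $aw=wa=0$, and $a\mapsto a^\perp$ reverses the order.

\begin{theorem}\label{th:FLw}
For any $\FLw$-algebra $\alg{A}$, the following are equivalent:
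\begin{itemize}
\item[(1)] $\SAT(\alg{A})$ is classical;
\item[(2)] the term $(x^\perp\ld x)\wedge(x^3\ld0)$ is not satisfiable in $\alg{A}$;
\item[(3)] there is a homomorphism $\alg{A}\to\stBool$.
\end{itemize}
\end{theorem}

\begin{proof}
As before, (3) implies (1) and (1) implies (2).
Assume that (3) fails.
Call $b$ a witness if $b$ and $b^\perp$ are nilpotent.
We follow the three steps of Section \ref{sec:nil}.
Quotients are avoided, since filters as defined in Section \ref{sec:prelim} need no longer come from congruences.

Suppose first that there is no witness.
Then $\{b^\perp\mid b\mbox{ nilpotent}\}$ is a downward directed set of non-nilpotent elements.
It generates a proper filter, which extends to a maximal filter $F$ by Zorn's lemma.
Let $a\notin F$.
The elements lying above some power of some $a\wedge f$, with $f\in F$, form a filter containing $F\cup\{a\}$.
So $b=a\wedge f$ is nilpotent for some $f\in F$, and $b^\perp\in F$.
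From $afb^\perp\le bb^\perp=0$ and $b^\perp fa\le b^\perp b=0$ we obtain
\begin{equation}\label{eq:F}
a\notin F\quad\mbox{implies}\quad a\ld0\in F\mbox{ and }0/a\in F .
\end{equation}
We claim that the characteristic function of $F$ is a homomorphism into $\stBool$.
It preserves the constants, products and meets, since $F$ is a proper filter.
If $a,a'\notin F$, the product of $a\vee a'$ with $(a\ld0)\wedge(a'\ld0)\in F$ is $0$, so $a\vee a'\notin F$; hence joins are preserved.
The element $a\ld a'$ lies above $a\ld0$ and above $a'$, so by (\ref{eq:F}) it is in $F$ if $a\notin F$ or $a'\in F$.
Otherwise it is not in $F$, because $a(a\ld a')\le a'$.
The other residuum is symmetric.
The claim contradicts our assumption, so a witness exists.

Let $b$ be a witness with $b^{k+2}=0$, where $k\ge2$.
Put $c=b\wedge(b^k)^\perp$ and $w=c^\perp$.
Then $c^{k+1}=0$ and $b^k\le b^2\le c$.
Hence $w\le(b^k)^\perp$, and both $bw$ and $wb$ lie below $b\wedge w\le c$.
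So $bw^2=w^2b=0$, that is, $w^2\le b^\perp$.
Thus $c$ is a witness.
Repeating this step, we reach a witness whose cube is $0$.

Finally choose $b$ and $s\ge1$, with $s$ least, such that $b^3=0$ and $(b^\perp)^{3s}=0$.
Put $c=b\vee(b^\perp)^s$.
A product of the factors $b$ and $(b^\perp)^s$ that involves both has two adjacent factors with product $0$.
Therefore $c^3=b^3\vee(b^\perp)^{3s}=0$.
Also $c^\perp\le b^\perp$, so $(c^\perp)^{s+1}\le(b^\perp)^sc^\perp\le cc^\perp=0$.
For $s\ge2$ we have $s+1\le3(s-1)$, against the choice of $s$.
So $s=1$ and $c^\perp\le b^\perp\le c$.
The element $c$ satisfies the term in (2).
\end{proof}

\section{General remarks on tests}
\label{sec:remarks}

We add three observations that connect tests with other topics of \cite{HS}.

\emph{The least nonclassical set.}
Let $\alg{F}$ be the algebra presented by one generator $x$ and the relation $\tau(x)\approx1$.
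It is nontrivial, as it maps into $\Luk_3$.
By Theorem \ref{th:classical}, it maps into every algebra with nonclassical satisfiability.
So $\SAT(\alg{F})$ is the least of the nonclassical sets $\SAT(\alg{A})$.
In particular, a direct product of any number of algebras has classical satisfiability only if one of the factors does.

\emph{The greatest set.}
It is asked in \cite{HS} whether there is a greatest set $\SAT(\alg{B})$ with $\alg{B}$ nontrivial.
In our terminology, the question is whether $0$ is a test term for some algebra.
A positive answer follows directly from Craig interpolation for $\FLew$ (\cite{OK,GJKO}): if $\alpha\to\beta$ is in $\FLew$, then so are $\alpha\to\chi$ and $\chi\to\beta$ for some $\chi$ in the variables common to $\alpha$ and $\beta$.
Call $\varphi$ consistent if some nontrivial algebra satisfies it; by Fact \ref{fact:filters}(2) in the free algebra, this means that no $\neg(\varphi^k)$ is in $\FLew$.
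If $\varphi$ and $\psi$ share no variable and $\varphi\cdot\psi$ is inconsistent, then some $\varphi^k\to\neg(\psi^k)$ is in $\FLew$.
An interpolant has no variables and is equivalent to $0$ or $1$, so $\varphi$ or $\psi$ is inconsistent.
By compactness, a single nontrivial algebra satisfies each consistent term.

\emph{Positive satisfiability.}
Let $\SATPOS(\alg{A})$ be the set of terms that are not constantly $0$ in $\alg{A}$.
For this relation there is no obstruction like the one in Theorem \ref{th:main}, by a Glivenko-type argument (cf.~\cite[Chapter 8]{GJKO}).
Let $\varepsilon\approx1$ axiomatize the variety generated by $\alg{B}$ within $\FLew$-algebras; for finite $\alg{B}$ such a term exists by Baker's finite basis theorem \cite{Baker}.
Then $\SATPOS(\alg{A})\subseteq\SATPOS(\alg{B})$ iff $\neg\varepsilon\notin\SATPOS(\alg{A})$.
Indeed, the latter condition is clearly necessary, and it puts all values of $\varepsilon$ into the filter $G=\{a\mid\neg a=0\}$.
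A term that is constantly $0$ in $\alg{B}$ is then constantly $0$ in $\alg{A}/G$, and $a/G=0$ only for $a=0$.

\section{Conclusion and further research}

We have shown that the one-term criterion for classical satisfiability holds in all $\FLew$-algebras and, in a two-sided form, in all $\FLw$-algebras.
In the commutative case it is one instance of a general phenomenon: a nontrivial finite algebra has a finite test exactly when it satisfies the same terms as its quotient by the radical.
Among infinite algebras we have settled the $n$-simple ones and the MV-chains.
We do not have a classification of all infinite algebras.

\bigskip
\noindent{\bf Unsolved problems.}
\begin{itemize}
\item Which infinite $\FLew$-chains have a finite test?
\item Does every finite simple $\FLw$-algebra have a test term with respect to the class of all $\FLw$-algebras?
\end{itemize}

\end{document}
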